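\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ncut}{\mathrm{NCut}}
\newcommand{\nmod}{\mathrm{NMod}}
\newcommand{\Opt}{\mathrm{Opt}}

\title{A Short Proof of Constant Approximation for\\
Normalized Modularity and Associations Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider partitioning a vertex-weighted graph so as to maximize the sum, over all clusters, of the number of internal edges divided by the weight of the cluster.
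Łącki, Mirrokni and Sohler proved that this objective can be approximated within a constant factor in linear time, also when each cluster earns a fixed bonus.
We reprove their theorem with two short lemmas, modeled on the textbook comparison between a maximal matching and a vertex cover.
The resulting algorithm is deterministic, and the approximation ratio improves from $1/169$ to $1/7$.
\end{abstract}

\section{Introduction}
A natural way to score a cluster in a graph is to count its edges and divide by some measure of its size.
Dividing by the number of vertices gives the edge density~\cite{BCC22}.
Dividing by the sum of degrees leads to normalized associations~\cite{SM00,YS03} and to normalized modularity~\cite{YD10,Bol11}.
Łącki, Mirrokni and Sohler~\cite{LMS22} treated these measures together by allowing arbitrary vertex weights, and gave a constant-factor approximation algorithm for the general problem.

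Their proof, the only one for general weights that we are aware of, has four stages.
It passes to a random bipartite subgraph, repeatedly splits an optimal clustering of that subgraph until only stars remain, replaces the search for stars by a capacitated assignment problem, and analyzes a greedy assignment by an exchange argument.
The stages lose factors of $4$, $7$, $3$ and $2$, respectively.

In this paper we avoid all four stages.
We observe that one linear inequality per edge is enough to bound the quality of every clustering.
The algorithm scans the edges once, and selects an edge whenever its inequality is violated.

\subsection{Objective Definition}
We keep the notation of~\cite{LMS22}.
Throughout, $G=(V,E,w)$ is a simple undirected graph with vertex weights $w(v)>0$.
For $C\subseteq V$, let $E(C)$ be the edge set of the subgraph induced by $C$, and for any function $f$ on $V$ let $f(C)=\sum_{v\in C}f(v)$.
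A \emph{clustering} is a partition of $V$ into any number of nonempty sets.

\begin{definition}
The quality of a cluster $C$ and, for a parameter $\lambda$, the quality of a clustering $\mathcal{C}$ are
\[
q_w(C)=\frac{2|E(C)|}{w(C)}
\qquad\text{and}\qquad
Q^\lambda_w(\mathcal{C})=\lambda|\mathcal{C}|+\sum_{C\in\mathcal{C}}q_w(C).
\]
We write $\Opt^\lambda_G$ for a clustering of maximum quality.
\end{definition}

In running time bounds, arithmetic operations and comparisons have unit cost.

\subsection{Our Results}
We prove the main theorem of~\cite{LMS22} in the following stronger form.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
A deterministic algorithm finds, for every graph $G=(V,E,w)$ and every $\lambda\ge0$, a clustering $\mathcal{C}$ with
\[
Q^\lambda_w(\mathcal{C})\ \ge\ \tfrac17\,Q^\lambda_w(\Opt^\lambda_G).
\]
For $\lambda=0$ the ratio is $1/6$.
The running time is $O(|V|+|E|)$ for integer weights in $[1,\mathrm{poly}(|V|)]$, and $O(|V|+|E|\log|V|)$ for arbitrary weights.
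\end{restatable}

The original theorem is stated for $\lambda\in[0,1]$, and its proof gives the ratios $1/169$ and $1/168$ in expectation.
The running times are the same: the additive $O(|V|)$, which any algorithm needs to write down a clustering, is implicit in~\cite{LMS22}.

\paragraph{Normalized associations and normalized modularity.}
The normalized associations objective is $Q^0_{\deg}$, where each vertex is weighted by its degree.
Theorem~\ref{thm:main} therefore approximates it within $1/6$ in linear time.
The consequence for normalized modularity is given in Section~\ref{sec:nmod}.

\paragraph{Edge density.}
For unit weights and $\lambda=0$, the problem is welfare maximization in simple symmetric fractional hedonic games.
Aziz et al.~\cite{AGGMT15} showed that matchings give a constant approximation in this case, with ratio $1/2$ for a maximum matching.
Stars and vertex covers have also been used to study these games~\cite{BFFMM18}, and greedily built stars were recently applied to their egalitarian and Nash welfare~\cite{MHCLZ26}.
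On unit weights our algorithm simply computes a maximal matching.

\paragraph{Techniques.}
Two ideas come from~\cite{LMS22}.
The first is to greedily form stars whose center is the heaviest vertex and carries at least a third of the weight.
The second is to handle $\lambda>0$ by also trying the clustering into singletons.
Repairing an uncovered edge at both of its endpoints is the classical approach to vertex cover; see~\cite{BE81} for its primal--dual form.
What we add is the covering condition~\eqref{eq:cover}, together with the observation that this one condition both bounds the optimum and tells the algorithm which stars to form.

\section{A Basic Property of the Objective}
Our upper bound uses a variant of fractional vertex cover, in which the value at each endpoint of an edge is multiplied by the weight of the \emph{other} endpoint.

\begin{definition}
A function $y:V\to\mathbb{R}_{\ge0}$ \emph{covers} an edge $uv$ if
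\begin{equation}\label{eq:cover}
y(u)\,w(v)+y(v)\,w(u)\ \ge\ 1.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:upper}
If $y$ covers all edges, then $Q^0_w(\mathcal{C})\le 2y(V)$ for every clustering $\mathcal{C}$.
\end{lemma}

\begin{proof}
Since $G$ is simple, every cluster $C$ satisfies
\[
|E(C)|\ \le\sum_{uv\in E(C)}\bigl(y(u)w(v)+y(v)w(u)\bigr)\ \le\ \sum_{u\in C}\sum_{v\in C}y(u)w(v)\ =\ y(C)\,w(C).
\]
Thus $q_w(C)\le 2y(C)$, and we sum over $C\in\mathcal{C}$.
\end{proof}

\section{The Approximation Algorithm}
Order the vertices by nondecreasing weight, breaking ties arbitrarily, and write $t<s$ if $t$ precedes $s$.
Write each edge as a pair $(s,t)$ with $t<s$, so that $w(t)\le w(s)$.

\medskip
\begin{algorithm}[H]
\caption{Greedy stars}\label{alg:stars}
set $y(v)=0$ for all $v\in V$\;
\ForEach{edge $(s,t)$, by increasing $s$ and, for equal $s$, by increasing $t$}{
  \If{$y$ does not cover $(s,t)$}{
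    select $(s,t)$, and add $1/w(s)$ to both $y(s)$ and $y(t)$\;
  }
}
\Return{$y$ and the partition $\mathcal{S}$ of $V$ into connected components of the selected edges}\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem:lower}
At the end of Algorithm~\ref{alg:stars}, $y$ covers all edges and $Q^0_w(\mathcal{S})\ge y(V)/3$.
\end{lemma}

\begin{proof}
Selecting $(s,t)$ makes $y(t)w(s)\ge1$, and $y$ never decreases, so all edges end up covered.

Suppose that $(s,t)$ is about to be selected.
Any previously selected edge $(s',t')$ has $t'<s'\le s$, so it can contain $s$ only if $s'=s$.
It cannot contain $t$, for then $y(t)\ge 1/w(s')\ge 1/w(s)$ and $(s,t)$ would already be covered.
Hence two selected edges can meet only in a common first coordinate, and every component is a single vertex or a star.

Consider a star $C\in\mathcal{S}$ with edges $(s,t_1),\dots,(s,t_k)$, selected in this order.
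Then $y(C)=2k/w(s)$ and $w(t_1)\le\dots\le w(t_k)\le w(s)$.
When $(s,t_k)$ was found uncovered, $y(s)$ was equal to $(k-1)/w(s)$, so $(k-1)\,w(t_k)<w(s)$.
It follows that
\[
w(C)\ \le\ w(s)+(k-1)\,w(t_k)+w(t_k)\ <\ 3w(s),
\qquad\text{and so}\qquad
q_w(C)\ \ge\ \frac{2k}{3w(s)}\ =\ \frac{y(C)}{3}.
\]
A single-vertex component has $q_w(C)=y(C)=0$.
Summing over $C\in\mathcal{S}$ finishes the proof.
\end{proof}

The main result follows by putting the two lemmas side by side.

\thmmain*

\begin{proof}
Let $\mathcal{I}$ be the clustering into singletons, and output whichever of $\mathcal{S}$ and $\mathcal{I}$ has the larger value of $Q^\lambda_w$.
Call it $\mathcal{C}$.
No clustering has more than $|V|$ clusters, so Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
Q^\lambda_w(\Opt^\lambda_G)\ \le\ \lambda|V|+2y(V)\ \le\ Q^\lambda_w(\mathcal{I})+6\,Q^0_w(\mathcal{S})\ \le\ 7\,Q^\lambda_w(\mathcal{C}).
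\]
For $\lambda=0$ we have $Q^\lambda_w(\mathcal{I})=0$, and the $7$ becomes a $6$.

Only the non-isolated vertices have to be sorted, and there are at most $2|E|$ of them.
Merge sort does this in $O(|E|\log|V|)$ time, and for integer weights in $[1,\mathrm{poly}(|V|)]$ radix sort does it in $O(|V|)$ time.
Everything else takes $O(|V|+|E|)$ time: ordering the edges by two passes of bucket sort on the ranks of their endpoints, scanning them, finding the components, and evaluating the two clusterings.
\end{proof}

\subsection{Normalized Modularity}\label{sec:nmod}
For completeness, we repeat the passage from $Q^0_{\deg}$ to normalized modularity in~\cite{LMS22} with the new constant.
Let $G$ have $m$ edges and no isolated vertices, and let $\vol(C)=\sum_{v\in C}\deg(v)$.
With the standard scaling of modularity~\cite{New06}, the normalized modularity and the normalized cut of a clustering are
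\begin{align*}
\nmod(\mathcal{C})&=\sum_{C\in\mathcal{C}}\frac{1}{\vol(C)}\left(\frac{|E(C)|}{m}-\frac{\vol(C)^2}{4m^2}\right)=\frac{Q^0_{\deg}(\mathcal{C})-1}{2m},\\
\ncut(\mathcal{C})&=\sum_{C\in\mathcal{C}}\frac{\vol(C)-2|E(C)|}{\vol(C)}=|\mathcal{C}|-Q^0_{\deg}(\mathcal{C}).
\end{align*}

\begin{corollary}
Suppose that $\ncut(\mathcal{C})\le|\mathcal{C}|-11$ for some clustering $\mathcal{C}$.
Then Algorithm~\ref{alg:stars} with $w=\deg$ attains at least $1/12$ of the maximum normalized modularity, in linear time.
\end{corollary}

\begin{proof}
Let $x$ be the maximum of $Q^0_{\deg}$, so that the maximum of $\nmod$ is $(x-1)/(2m)$.
The assumption says that $x\ge11$.
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, $2m\cdot\nmod(\mathcal{S})\ge x/6-1\ge(x-1)/12$.
\end{proof}

\section{Conclusion}
The theorem of Łącki, Mirrokni and Sohler follows from a weighted version of the relation between matchings and vertex covers.
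One scan of the sorted edges produces a clustering into stars and a function $y$ with
$y(V)/3\le Q^0_w(\mathcal{S})\le Q^0_w(\Opt^0_G)\le 2y(V)$.
The upper bound can be verified edge by edge, so the algorithm also certifies its own guarantee.

\end{document}
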